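\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\def\Z{{\bf Z}}
\def\RR{{\bf R}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\G{{\cal G}}
\def\im{{\rm Im}\,}
\def\eps{\varepsilon}
\def\head#1{\par\medskip\noindent{\sc #1}:\ }
\def\eop{\hfill$\Box$\par\medskip}

\begin{document}

\title{Variable-range hopping from a hamiltonian:\\
Anderson insulator with free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent An Anderson model on $\Z^d$, $d\ge2$, is perturbed by static site-diagonal noise of width $\lambda$ which is free between different sites. This is the infinite-orbital limit of randomly rotated matrices. The Kubo conductivity $\sigma$ is exactly that of a resistor network. We assume that the random potential has a continuous positive density on an interval, that the energy lies inside the spectrum in the regime of fractional-moment localization, and that the noise has a positive H\"older continuous density $p$ with $-\log p(t)\sim|t|^\alpha$. We prove that $\log\sigma\sim-(\lambda_0/\lambda)^{\alpha/(\alpha d+1)}$ as $\lambda\to0$. For exponential tails this is Mott's law, with $\lambda$ in the place of the temperature. The constant $\lambda_0$ is determined exactly by a continuum percolation threshold. Neither a Markov approximation nor hopping rates are postulated. On the way we prove that the localized Anderson model has a well-defined, direction-dependent localization length.

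\medskip\noindent{\bf Key-words}: Disordered systems, free probability, CPA, hopping conduction, percolation.
\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Localized electrons \cite{And} carry no direct current. Disordered insulators nevertheless conduct, because the environment lets an electron pass between localized states of different energy. Mott \cite{Mott} balanced the length of a jump against its energy mismatch and predicted
\begin{equation}\label{mott}
\sigma\approx\exp\big[-(T_0/T)^{1/(d+1)}\big]
\end{equation}
at low temperature $T$. The accepted derivation has two steps. First, the quantum problem is replaced by the resistor network of Miller and Abrahams \cite{MA}. Second, $T_0$ is obtained from a percolation threshold, following Ambegaokar, Halperin and Langer \cite{AHL} (see also \cite{SE}).

Rigorous work has followed two lines. One takes the network as given. There Faggionato, Schulz-Baldes and Spehner \cite{FSS} and Faggionato and Mathieu \cite{FM} proved lower and upper bounds of the form (\ref{mott}), and Faggionato \cite{Fag} related $T_0$ to percolation. The other line keeps the quantum dynamics. It has produced an upper bound on the ac conductivity \cite{KLM}, master equations with prescribed hopping rates \cite{ABS}, and proofs that Markovian noise restores diffusion, with a diffusion constant which is a power of the coupling \cite{Sch,FrS}. We know of no derivation of a law like (\ref{mott}) from a hamiltonian.

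The model of Neu and Speicher \cite{NS} makes such a derivation possible. They extended Wegner's $n$-orbital model \cite{Weg} to site energies $f_x$ which are free and have an arbitrary distribution. For a translation invariant $H_0$ they showed that the coherent-potential approximation (CPA) is exact, and they concluded that localization does not occur and that the long-range behaviour is universal. Recent work on block Anderson models with finitely many orbitals \cite{Fu,Yin} also starts from a clean $H_0$, while Ref.~\cite{CEH} allows a general $H_0$ but noise without spatial structure.

We ask what free noise does to an $H_0$ which is {\it already localized}. Let
\[
H=H_0+\lambda\sum_x f_x|x\rangle\langle x| ,
\]
where $H_0$ is an ordinary Anderson hamiltonian in dimension $d\ge2$ and the $f_x$ are free, with a positive density which decays like $\exp(-|t|^\alpha)$. Our main result, Theorem~4, is that at a localized energy inside the spectrum
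\begin{equation}\label{main0}
\sigma=\exp\Big[-(1+o(1))\Big(\frac{\beta_c}{n_*\lambda}\Big)^{\alpha/(\alpha d+1)}\Big],\qquad\lambda\to0 .
\end{equation}
The precise assumptions are in Sects.~\ref{S21} and \ref{S31}. Here $n_*$ is a density of resonances of $H_0$, and $\beta_c$ is the critical intensity of a continuum percolation problem whose geometry is set by the localization length. Thus the absence of localization found in \cite{NS} persists for arbitrarily weak noise on a localized background. The universality does not persist, since even the exponent depends on the noise. The case $\alpha=1$ is Mott's law.

The noise in this model is static, and it corresponds to infinitely many orbitals per site. Its width enters as the temperature does in (\ref{mott}), but there is no phonon bath. We make no claim about finitely many orbitals or about electrons coupled to phonons.

The difficulty is that the coherent potential depends nonlinearly on the whole random potential, and we need exponentially small Green functions from above and from below. Two observations overcome it. First, a logarithmic derivative shows that the Green function of $H_0$ is almost supermultiplicative. This gives its exact rate of decay. Second, free noise turns every site into a secondary source, at the price of a factor $\lambda^2$. A wave therefore has to be followed coherently only over distances slightly larger than $|\log\lambda|$, and there the coherent potential is a small perturbation.

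Sect.~\ref{S2} contains what we need about $H_0$ and about percolation. In Sect.~\ref{S3} we solve the model and express its conductivity by a resistor network. Sect.~\ref{S4} proves (\ref{main0}). Particular noises are considered in Sect.~\ref{S5}, and Sect.~\ref{S6} is a summary.

\section{Localization length, resonances, and percolation}\label{S2}

\subsection{The insulator}\label{S21}

Throughout, $d\ge2$, $|x|$ is the maximum norm, $B_r(x)$ is the cube $\{y:|y-x|\le r\}$ in $\Z^d$ or $\RR^d$, and $B_r=B_r(0)$. We write $u\sim u'$ for nearest neighbours, and $\partial\Lambda$ for the set of such pairs with $u\in\Lambda$, $u'\notin\Lambda$. Positive constants $c,C$ may depend on all fixed parameters, but never on $\lambda$ or on the imaginary part $\eta$ of the energy. We ignore the rounding of lengths to integers.

Let $(H_0\phi)(x)=\sum_{y\sim x}\phi(y)+V_x\phi(x)$. The $V_x$ are independent, with a density $\nu$ which is continuous and positive on $[-W,W]$ and zero elsewhere. The symbols $\EE,\PP$ refer to $V$. We fix an energy $E$ in the interior of the spectrum, $|E|<2d+W$. For finite $\Lambda$ let $g_\Lambda=(E-H_0|_\Lambda)^{-1}$, extended by zero. Our localization assumption is that for some $\gamma>0$
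\begin{equation}\label{loc}
\EE|g_\Lambda(x,y)|^{1/2}\le Ce^{-\gamma|x-y|}\qquad\text{for all finite }\Lambda\text{ and all }x,y .
\end{equation}
It holds at every energy if $\sup\nu$ is small enough \cite{AM,AW}. We also use the general bounds \cite{AW,Weg2}
\begin{equation}\label{weak}
\PP(|g_\Lambda(x,y)|>t)\le C/t,\qquad\PP(\|g_\Lambda\|>t)\le C|\Lambda|/t ,
\end{equation}
and the fact that the density of states is bounded below by a positive constant almost everywhere near $E$ \cite{Weg2,HM}.

Suppose that $(E-H_0)\phi=\delta_x$ on a finite set $\Lambda\ni x$. Summation by parts gives, for any function $\Psi$ with values in a Hilbert space,
\begin{equation}\label{green}
\Psi_x=\sum_{y\in\Lambda}\phi(y)\big((E-H_0)\Psi\big)_y+\sum_{(u,u')\in\partial\Lambda}\big(\phi(u)\Psi_{u'}-\phi(u')\Psi_u\big).
\end{equation}
Apply this on $B_r(x)$ to $\phi=g_{B_r(x)}(x,\cdot)$ and to the Green function of a larger set. By (\ref{loc}) and the Schwarz inequality, $g_\Lambda$ has a limit $g$ as $\Lambda\uparrow\Z^d$, and
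\begin{equation}\label{approx}
\EE|g_\Lambda(x,y)-g(x,y)|^{1/4}\le Ce^{-cr}\qquad\text{if }B_r(x)\subset\Lambda .
\end{equation}
In the same way one obtains the Green function $g'$ of $\Z^d\setminus\{0\}$. The bounds on matrix elements in (\ref{loc}) and (\ref{weak}) pass to $g$ and $g'$.

\subsection{The localization length}

Put $D(x,y)=-\log|g(x,y)|$.

\head{Theorem 1} Under the assumptions of Sect.~\ref{S21} there is a norm $N$ on $\RR^d$, with the symmetries of the cube, such that
\begin{equation}\label{shape}
\EE\max_{x,y\in B_r}|D(x,y)-N(x-y)|=o(r),\qquad r\to\infty .
\end{equation}

\head{Remark} The localization length in the direction of a unit vector $e$ is $1/N(e)$. Outside the spectrum, where the paths contributing to $g(x,y)$ do not cancel, such shape theorems follow from Kingman's subadditivity \cite{Zer}. Inside the spectrum, part (i) of the next lemma takes the place of positivity.

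\head{Lemma 1} For $t\ge1$:\\
(i) $\PP\big(|g(x,u)g(u,y)|>t|g(x,y)|\big)\le C/t$ for all $x,u,y$;\\
(ii) $\PP(|g(x,y)|<1/t)\le Ct^{-c}$ if $y=x$ or $y\sim x$.

\head{Proof} The inequalities defining the events are strict, so it suffices to treat $g_\Lambda$ for large cubes $\Lambda$.

(i) We have $\partial g_\Lambda(x,y)/\partial V_u=g_\Lambda(x,u)g_\Lambda(u,y)$. Fix all potentials except $V_u$. By Cramer's rule, $g_\Lambda(x,y)$ is a quotient of two affine functions of $V_u$. If it vanishes identically, the event is empty. Otherwise its logarithmic derivative is a sum of at most two terms $\pm1/(V_u-a)$, and the claim follows because $\nu$ is bounded.

(ii) For $y=x$ use the Schur complement formula and (\ref{weak}). For $y\sim x$ let $S$ consist of $x$ and its neighbours. The restriction of $g_\Lambda$ to $S$ is the inverse of $A=E-H_0|_S-A'$. The entries of $A'$ are sums of boundedly many entries of $g_{\Lambda\setminus S}$, and they vanish in row and column $x$. By (\ref{weak}), $\PP(|\det A|>t)\le Ct^{-c}$. The cofactor which gives $g_\Lambda(x,y)$ is affine in each $V_u$, $u\in S\setminus\{x,y\}$, and the product of all these variables has coefficient $\pm1$. Integrate them one at a time, using $\EE|aV_u+b|^{-1/2}\le C|a|^{-1/2}$. This bounds the moment of order $-1/2$ of the cofactor. \eop

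\head{Proof of Theorem 1} By Lemma 1 and induction along lattice paths, all $D(x,y)$ are finite almost surely, and
\begin{equation}\label{sub}
D(x,y)\le D(x,u)+D(u,y)+X_{xuy},\qquad X_{xuy}\ge0,\quad\PP(X_{xuy}>t)\le Ce^{-t}.
\end{equation}
Summing along a path, and using (\ref{weak}) for the negative part, we see that the exponential Orlicz norm of $D(x,y)$ is at most $C(1+|x-y|)$. Recall that the maximum of $k$ variables of Orlicz norm at most one has mean at most $C\log(2k)$.

The function $\EE D(0,x)+C$ is subadditive, and it is at least $2\gamma|x|$ for large $C$ by (\ref{loc}) and Jensen's inequality. Hence $N(x)=\lim_n\EE D(0,nx)/n$ exists and extends to a norm with the symmetries of the lattice. Fix $x\ne0$, cut the segment from $0$ to $nx$ into pieces $kx$, and use (\ref{sub}) and the ergodic theorem. This gives
\[
\limsup_n\EE\big(D(0,nx)/n-N(x)\big)_+\le|\EE D(0,kx)/k-N(x)|+C/k .
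\]
Let $k\to\infty$. Since the means converge, $D(0,nx)/n\to N(x)$ in $L^1$.

Now fix $k\ge2$ and let $n$ be the power of two with $r/k\le n<2r/k$. For $y\in B_r$ obtain $y_j$ by rounding the coordinates of $y$ towards zero to multiples of $2^{-j}n$, $0\le j\le\log_2n$. There are at most $(3k2^j)^d$ pairs $(y_{j-1},y_j)$, each at distance at most $2^{-j}n$. Therefore
\[
\sum_{j\ge1}\EE\max_y|D(y_{j-1},y_j)|\le C\sum_{j\ge1}2^{-j}n(j+\log k)\le Cn\log k .
\]
The maximum of $X$ over all triples in $B_r$ has mean at most $C\log r$. By (\ref{sub}), moving both endpoints gives
\[
\EE\max_{x,y}|D(x,y)-D(x_0,y_0)|\le Cn\log k+C\log^2r .
\]
The points $x_0/n,y_0/n$ lie in the fixed finite set $B_k$, so the $L^1$ convergence applies to all of them at once. The left side of (\ref{shape}) is thus at most $Crk^{-1}\log k+o(r)$, and $k$ is arbitrary. \eop

\subsection{Scales and resonances}

Fix $\alpha\in(0,\infty)$. For small $\lambda>0$ define the {\it hopping length} $R$ by
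\begin{equation}\label{scales}
\delta=\frac1{\alpha d+1},\qquad R=\lambda^{-\alpha\delta},\qquad\text{so that}\quad\lambda R^d=\lambda^\delta=R^{-1/\alpha}.
\end{equation}
An event is {\it likely} if its probability tends to one as $\lambda\to0$.

Choose $C_0\ge10$ such that, for every $\ell\ge1$,
\begin{equation}\label{C0}
N(v-y)\ge N(y-y')+\ell\qquad\text{if }|y|,|y'|\le4\ell,\ |v|\ge C_0\ell-1 .
\end{equation}
Let $\ell=\ell(\lambda)\le\log^2\lambda$ be such that $\ell/|\log\lambda|\to\infty$, so slowly that (\ref{shape}) at $r=C_0\ell$ is $o(|\log\lambda|)$. Note that $e^{-c\ell}$ is smaller than any power of $\lambda$.

A {\it block} is a set $a+[0,\ell)^d$ with $a\in\ell\Z^d$. It is {\it typical} if $\tilde g=g_{B_{C_1\ell}(a)}$ satisfies
\begin{equation}\label{typ}
\lambda^{1/10}<|\tilde g(x,y)|\,e^{N(x-y)}<\lambda^{-1/10}\qquad\text{for all }x,y\in B_{C_0\ell}(a).
\end{equation}
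By (\ref{approx}) and Theorem 1 this is likely if the constant $C_1$ is large. Typicality has a fixed range of dependence in units of blocks. Hence
\begin{equation}\label{peierls}
\PP(k\text{ given blocks are all atypical})\le q_\lambda^k,\qquad q_\lambda\to0 .
\end{equation}

Write $g_\ell(x,y)=g_{B_\ell(x)}(x,y)$ and $J=R^d\lambda^{-\delta/4}$. A site $x$ is {\it regular} if
\begin{equation}\label{reg}
|g_\ell(x,y)|\le Je^{-\delta\gamma|x-y|/8}\qquad\text{for all }y .
\end{equation}
Interpolation between (\ref{loc}) and (\ref{weak}) gives $\PP(|g_\ell(x,y)|>t)\le Ct^{-1+\delta/8}e^{-\delta\gamma|x-y|/4}$. Since $J\le1/\lambda$, a site is irregular with probability at most $CR^{-d}\lambda^{\delta/8}$. For fixed $K$ it is therefore likely that all sites of $B_{KR}$ are regular.

The {\it detuning} of a site is $w_x=R^d/g_\ell(x,x)$. Since $1/g_\ell(x,x)+V_x$ does not depend on $V_x$,
\begin{equation}\label{cond}
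\PP\big(|w_x|\le A\,\big|\,V_y,\ y\ne x\big)\le CAR^{-d}.
\end{equation}
We call $x$ a {\it centre} if it minimizes $|w_y|$ over $B_{3\ell}(x)$, ties being broken lexicographically.

To describe the density of centres, write $1/g(0,0)=\zeta-V_0$ and $\psi_y=g(y,0)/g(0,0)$. For $y\ne0$ the Schur complement formula gives
\begin{equation}\label{schur}
\zeta=E-\sum_{u,u'\sim0}g'(u,u'),\quad\psi_y=\sum_{u\sim0}g'(y,u),\quad g(y,y)=g'(y,y)+\psi_y^2\,g(0,0).
\end{equation}
Thus $\zeta$ and $\psi$ do not depend on $V_0$. Define
\begin{equation}\label{nstar}
n_*=\EE\big[\nu(\zeta)\,;\ |\psi_y|<1\text{ for all }y\ne0\big].
\end{equation}

\head{Proposition 1} We have $0<n_*<\infty$. As $\lambda\to0$, the points $(x/R,w_x)$, $x$ a centre, converge in distribution to a Poisson process of intensity $n_*$ on $\RR^d\times\RR$.

\head{Remark} This is an analogue, at fixed energy, of Minami's theorem \cite{Min}.

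\head{Proof} As functions of $V_y$, $y\neq0$, we have $\psi_y=a/(b-V_y)$ and $\zeta=b'-a^2/(b-V_y)$, where $a\ne0$ because $g(y,0)\ne0$. So $\psi_y$ and $\zeta$ have no atoms. By (\ref{loc}), $\psi_y\to0$ almost surely as $|y|\to\infty$. By (\ref{weak}), $R^{-d}\max_{0<|y|\le4\ell}|g'(y,y)|\to0$ in probability. Substitute $V_0=\zeta-wR^{-d}$ and use (\ref{schur}). For a bounded interval $I$ and $\theta>0$, bounded convergence gives
\begin{multline}\label{intens}
R^d\,\PP\big(R^d/g(0,0)\in I,\ |g(y,y)|<\theta|g(0,0)|\text{ for }0<|y|\le3\ell\big)\\
\longrightarrow|I|\,\EE\big[\nu(\zeta)\,;\ \psi_y^2<\theta\text{ for all }y\ne0\big].
\end{multline}
Replace $g$ by $g_\ell$ with the help of (\ref{approx}), and let $\theta\to1$ from both sides. We find that $R^d\,\PP(0\text{ is a centre},\,w_0\in I)\to n_*|I|$. This event depends only on $V$ in $B_{4\ell}$. Two centres are more than $3\ell$ apart, and at such distances the detunings are independent. So two distinct sites are both centres of bounded detuning with probability $O(R^{-2d})$. The Chen--Stein bound \cite{AGG} gives the Poisson limit, its error terms being $O(\ell^dR^{-d})$.

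It remains to show $n_*>0$. For $z=E+i\eta$ write $(z-H_0)^{-1}(0,0)=1/(\zeta(z)-V_0)$. Let $r=\log^2\eta$ and $\Lambda=B_r\setminus\{0\}$. With probability tending to one as $\eta\to0$, we have $\|g_\Lambda\|\le\eta^{-1/8}$, and $|g_\Lambda(u,v)|\le\eta$ for $u\sim0$, $|v|=r$. Then $(z-H_0|_\Lambda)^{-1}$ differs from $g_\Lambda$ by at most $\eta^{3/4}$. By the resolvent identity, applied on both sides, coupling $\Lambda$ to the exterior of $B_r$ changes its entries between neighbours of $0$ by at most $Cr^{2d}\eta^{3/2}/\eta$. Hence $\zeta(z)\to\zeta$ in probability. If $|\zeta|>W$ almost surely, it would follow that $\im\EE(\zeta(z)-V_0)^{-1}\to0$, contrary to the lower bound on the density of states. So $\EE\nu(\zeta)>0$.

Choose a fixed $r$ such that $\EE[\nu(\zeta);\,\psi_y^2<1/2\text{ for }|y|>r]>0$. Repeat (\ref{intens}) with $y$ restricted to $r<|y|\le4\ell$. With probability at least $cR^{-d}$ we then have $|w_0|<1$ and $|w_y|>|w_0|$ for all these $y$. In that case the minimizer of $|w_y|$ over $B_r$ is a centre. Therefore $2n_*|B_r|\ge c$. \eop

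\subsection{The percolation problem}

Given points $(x,w)\in\RR^d\times\RR$ and $s>0$, let $\Gamma_s$ be the graph whose vertices are the points with $|w|^\alpha<s$, two of them being adjacent if
\begin{equation}\label{graph}
2N(x-x')+|w|^\alpha+|w'|^\alpha<2s .
\end{equation}
Equivalently, their {\it grains} $\{y:2N(y-x)+|w|^\alpha<s\}$ overlap. For Poisson points this is a Boolean model with bounded grains \cite{MR}. Let $\beta_c\in(0,\infty)$ be the intensity above which $\Gamma_{1/2}$ has an infinite component. It depends only on $N$ and $\alpha$. After a dilation of $x$ and $w$, the graph $\Gamma_s$ at intensity $n_*$ becomes $\Gamma_{1/2}$ at intensity $n_*(2s)^{d+1/\alpha}$. The critical value of $s$ at intensity $n_*$ is thus given by
\begin{equation}\label{sc}
2s_c=(\beta_c/n_*)^{\alpha\delta}.
\end{equation}

Let $s<s'$ and let $K$ be a large multiple of an integer $M$. A {\it giant} of $b\in\Z^d$ is a component of $\Gamma_s$ restricted to $B_{K+5M}(Kb)$ which has a vertex within distance $3M$ of at least nine tenths of the points of $M\Z^d\cap B_K(Kb)$. We call $b$ {\it open} if it has a giant, and if each of its giants is connected, in $\Gamma_{s'}$ restricted to $B_{3K}(Kb)$, to each giant of each nearest neighbour of $b$.

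\head{Proposition 2} Consider Poisson points of intensity $n_*$, and let $q>0$.\\
(a) If $s<s_c$ and $K$ is large, then with probability greater than $1-q$ no path of $\Gamma_s$ leads from $B_{2K}$ out of $B_{3K}$.\\
(b) If $s_c<s<s'$, there is an $M$ such that, for all large $K\in M\Z$, a given $b$ is open with probability greater than $1-q$.

\head{Remarks}\\
1. Both events concern a compact window, and almost surely they are unchanged by small displacements of the points. By Proposition 1, the same bounds hold for the rescaled centres when $\lambda$ is small.\\
2. The proof of (b) is the method of Grimmett and Marstrand \cite{GM}, with the exploration arranged as in \cite{MT}. For Euclidean balls see \cite{FMi}. We include it because $N$ is a general norm.

\head{Proof} (a) In a subcritical Boolean model with compact grains of bounded diameter, the radius of the cluster of a typical grain has an exponential tail \cite{Zie}. So the probability of a crossing is at most $CK^de^{-cK}$.

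(b) Measure intensities in units of $n_*$. By scaling there is $\theta\in(1/2,1)$ such that the grains of $\Gamma_s$ still percolate at intensity $\theta$. Put $\theta'=(1-\theta)/(1+4d\,11^d)$. In $B_{K+5M}$ the Poisson process dominates the union of the following independent processes: a base process of intensity $\theta$; a starting process of intensity $\theta'$; and, for each $a\in M\Z^d\cap B_K$, $4d$ {\it sprinklings} of intensity $\theta'$ on $B_{5M}(a)$.

Let $\eps>0$. We choose three lengths $m,m',M$. The coordinate hyperplanes cut the surface of a cube $B_M$ into $d2^d$ congruent {\it facets}. For large $m$ the base process on $\RR^d$ joins $B_m$ to infinity with probability close to one. By symmetry and the Harris inequality we can therefore fix $m$ such that, for every $M>m$, it joins $B_m$ to any prescribed facet, through grains meeting $B_M$, with probability at least $1-\eps$. Next fix $m'$ so that, whenever a connected set contains a point $y$ and leaves $B_{m'}(y)$, a sprinkling covers some cube $B_m(y')$, with $y'$ in that set and in $B_{m'}(y)$, with probability at least $1-\eps$. This is possible because the number of independent trials grows with $m'$. Finally let $M$ exceed the sum of $m$, $(2d+1)m'$ and the diameter of the grains.

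With probability tending to one as $K\to\infty$, the starting process has a connected family of grains in $B_K$ of diameter greater than $2m'$. At each stage let ${\cal C}$ be the cluster of this family in the base process together with the sprinklings used so far. Revealing ${\cal C}$ reveals only those base grains which meet it. The other base grains still form a Poisson process.

A {\it step} from $y\in{\cal C}$ uses two fresh sprinklings. The first makes ${\cal C}$ contain a cube $B_m(y')$ with $|y'-y|\le m'$, except with probability $\eps$. Now choose a facet of $B_M(y')$ and suppose that ${\cal C}$ does not yet meet it. Consider only grains which meet $B_M(y')$. Let $Y$ be the intensity measure of the set of possible grains which meet ${\cal C}$ and are joined to the facet, directly or through base grains not meeting ${\cal C}$. In an unconditioned base process, a chain from $B_m(y')$ to the facet contains such a grain, namely its last grain meeting ${\cal C}$. So the mean of $e^{-\theta Y}$ is at most $\eps$. By Jensen's inequality the mean of $e^{-\theta'Y}$ is at most $\eps^{\theta'/\theta}$. This bounds the probability that the second sprinkling fails to join ${\cal C}$ to the facet.

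Suppose that ${\cal C}$ meets $B_{3M}(a)$. Make $2d$ steps with the sprinklings of $a$, two along each axis, always choosing the facet whose coordinates all point towards $a$. In each step $\max(|y_i-a_i|,M)$ grows by at most $m'$. In a step along axis $i$ it is then reduced by $M$, or down to $M$. If all steps succeed, ${\cal C}$ meets $B_{2M}(a)$, and hence it meets $B_{3M}(a')$ for every neighbour $a'$ of $a$ in $M\Z^d$. All grains needed lie in $B_{5M}(a)$.

Explore $M\Z^d\cap B_K$ in this way, trying each site at most once. The successful sites dominate a cluster of Bernoulli site percolation with density $1-2d(\eps+\eps^{\theta'/\theta})$. By Peierls' argument, two given sites of a cube are then connected inside it with a probability which tends to one as $\eps\to0$, uniformly in the cube. By Markov's inequality a giant exists with probability greater than $1-q/2$, if $\eps$ is small and $K$ is large.

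Two giants of neighbouring sites come within $3M$ of at least $cK^d$ common points. The points with $s\le|w|^\alpha<s'$ are independent of $\Gamma_s$, and near each common point they join the two giants in $\Gamma_{s'}$ with probability at least $c$. So a given pair stays apart with probability at most $e^{-cK^d}$. The expected number of pairs is $O(K^{2d})$. \eop

\section{The Anderson insulator with free noise}\label{S3}

\subsection{The model}\label{S31}

Let $p$ be a probability density on $\RR$ such that
\begin{equation}\label{noise}
p>0,\qquad p\text{ is uniformly H\"older continuous},\qquad\lim_{|t|\to\infty}|t|^{-\alpha}\log p(t)=-1 .
\end{equation}
Let $f_x$, $x\in\Z^d$, be free self-adjoint variables with density $p$. They act by left multiplication on the $L^2$ space ${\cal K}$ of the free product algebra, with unit vector $\Omega$ and trace $\langle a\rangle=(\Omega,a\Omega)$. The hamiltonian on $\ell^2(\Z^d)\otimes{\cal K}$ is
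\begin{equation}
H=H_0\otimes1+\lambda\sum_x|x\rangle\langle x|\otimes f_x .
\end{equation}
As in \cite{NS,Voi}, it describes the limit $n\to\infty$ of $n$ orbitals per site. The $f_x$ are independently rotated copies of one matrix, whereas $V_x$ shifts all orbitals of a site together.

Let $z=E+i\eta$, $\eta>0$. The two-particle Green function and the Kubo conductivity are, up to a constant factor in the latter,
\begin{equation}\label{kubo}
\G_{xy}=\big\langle|(z-H)^{-1}_{xy}|^2\big\rangle,\qquad\sigma_\eta=\eta^2\,\EE\sum_yy_1^2\,\G_{0y} .
\end{equation}
The dc limit is $\eta\to0$.

The noise enters through $F(\omega)=\int p(t)(\omega-t)^{-1}dt$ and $h(\omega)=\omega-1/F(\omega)$, for $\im\omega>0$. In the notation of \cite{NS}, $h=R_1[G_1]$.

\head{Lemma 2} The functions $F$ and $h$ are bounded, and $-\im h\ge c\,|\im F|$. For every $\eps\in(0,1)$,
\[
c_\eps e^{-(1+\eps)|\omega|^\alpha}\le-\im h(\omega)\le C_\eps|\im F(\omega)|+C_\eps e^{-(1-\eps)|\omega|^\alpha}.
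\]

\head{Proof} Both $p$ and $t^2p$ are integrable and uniformly H\"older continuous, the latter with half the exponent. Their Cauchy transforms are therefore bounded and continuous on the closed half-plane. Since
\[
\omega\,(\omega F-1)=\int tp\,dt+\int\frac{t^2p}{\omega-t}\,dt ,
\]
we have $\omega F=1+O(1/|\omega|)$. Moreover $\im F<0$ on the closed half-plane. Hence $|F|$ is comparable to $(1+|\omega|)^{-1}$ and $h$ is bounded. So $-\im h$ is the Poisson integral of its boundary value $k=\pi p/|F|^2$, and $cp\le k\le C(1+t^2)p$. This gives the comparison with $\im F$.

The interval $[-|\omega|,|\omega|]$ has harmonic measure $1/2$ at $\omega$, which gives the lower bound. For the upper bound we may assume $|\omega|\ge1$. Split the Poisson integral at $|t|=(1-\eps')|\omega|$, with $\eps'$ small. The outer part is at most the supremum of $k$ there. The inner part is at most $C_{\eps'}\im\omega/|\omega|^2\le C'_{\eps'}|\im F|$. \eop

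\subsection{One- and two-particle Green functions}

\head{Theorem 2} Assume (\ref{noise}). For every $V\in[-W,W]^{\Z^d}$, $\lambda>0$ and $\eta>0$ there is a unique bounded family $\omega_x$, with $\im\omega_x\ge\eta$, such that
\begin{equation}\label{cpa}
\Sigma_x=\lambda h(\omega_x/\lambda),\qquad G=(z-H_0-\Sigma)^{-1},\qquad\omega_x=1/G_{xx}+\Sigma_x .
\end{equation}
One has $\langle(z-H)^{-1}_{xy}\rangle=G_{xy}$. With $\mu_x=-\im\Sigma_x>0$ and $\rho_x=-\im G_{xx}$,
\begin{equation}\label{ward}
\rho_x=\sum_y|G_{xy}|^2(\mu_y+\eta),
\end{equation}
\begin{equation}\label{ladder}
\G_{xy}=|G_{xy}|^2+\sum_u|G_{xu}|^2\,\frac{\mu_u}{\rho_u}\,\G_{uy} .
\end{equation}

\head{Remark} These are the CPA equations \cite{Vel} with a site-dependent coherent potential. For constant $V$ they are those of Theorems 2 and 3 of \cite{NS}. The fixed point argument follows \cite{HRS}.

\head{Proof} Regard (\ref{cpa}) as a map $\omega\mapsto\omega'$ on $\ell^\infty$. By the Schur complement formula, $\im\omega'_x\ge\eta$ and $|\omega'_x|\le A:=|z|+W+2d/\eta$. The map is holomorphic and sends the domain $\{\inf\im\omega_x>\eta/2,\ \|\omega\|<2A\}$ strictly inside itself. By the Earle--Hamilton theorem it has a unique fixed point. Uniqueness and compactness show that the fixed point is covariant under translations and continuous in $V$ for the product topology. Eq.~(\ref{ward}) is the resolvent identity.

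Put $v_x=\lambda f_x-\Sigma_x$ and
\[
t_x=\frac{v_x}{1-G_{xx}v_x}=G_{xx}^{-2}\big[(\omega_x-\lambda f_x)^{-1}-G_{xx}\big].
\]
These operators are uniformly bounded. They are centred, because (\ref{cpa}) says that $G_{xx}=\lambda^{-1}F(\omega_x/\lambda)$. From $\langle|\omega_x-\lambda f_x|^{-2}\rangle=\rho_x/\im\omega_x$ and $\im\omega_x=\rho_x/|G_{xx}|^2-\mu_x$ we get
\[
\tau_x:=\langle|t_x|^2\rangle=\mu_x/(\rho_x-\mu_x|G_{xx}|^2).
\]
Fix $y$ and define $\xi_1(x)=t_xG_{xy}\Omega$ and $\xi_{k+1}(x)=t_x\sum_{u\ne x}G_{xu}\xi_k(u)$. The vector $\xi_k(x)$ is a sum of alternating centred words of length $k$ which begin at the site $x$. By freeness these vectors are orthogonal to each other and to $\Omega$, and
\[
\|\xi_{k+1}(x)\|^2=\tau_x\sum_{u\ne x}|G_{xu}|^2\|\xi_k(u)\|^2 .
\]
By (\ref{ward}) and the symmetry of $G$, the sum $\sum_x(\mu_x+\eta)\tau_x^{-1}\|\xi_k(x)\|^2$ is multiplied at each step by at most $\sup_x\mu_x/(\mu_x+\eta)<1$. Hence $\xi=\sum_k\xi_k$ converges.

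Let $\phi=G(\delta_y\otimes\Omega+\xi)$. Then $\xi(x)=t_x(\phi(x)-G_{xx}\xi(x))$, which means that $\phi$ is in the domain of $v$ and $v\phi=\xi$. Thus $(z-H)\phi=\delta_y\otimes\Omega$. The component of $\phi(x)$ along $\Omega$ is $G_{xy}$. Orthogonality gives
\[
\G_{xy}=|G_{xy}|^2+\sum_u|G_{xu}|^2\|\xi(u)\|^2,\qquad\|\xi(u)\|^2=\tau_u\big(\G_{uy}-|G_{uu}|^2\|\xi(u)\|^2\big).
\]
The second equation yields $\|\xi(u)\|^2=(\mu_u/\rho_u)\G_{uy}$. \eop

Lemma 2 and (\ref{ward}) imply, for every $V$ and $\eta$,
\begin{equation}\label{harnack}
|\Sigma_x|\le C\lambda,\qquad\mu_x\ge c\lambda^2\rho_x\ge c\lambda^2|G_{xy}|^2\mu_y,\qquad|G_{xy}|\le C/\lambda .
\end{equation}
The last bound follows by multiplying the middle one with its counterpart for $(y,x)$. In particular the vectors $\delta_x\otimes\Omega$ have bounded spectral densities. Right multiplications commute with $H$ and generate a dense subspace from these vectors. So {\it $H$ has purely absolutely continuous spectrum for every $\lambda>0$}.

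\subsection{Conductivity and resistor network}

Define the conductances
\begin{equation}\label{cxy}
c_{xy}=\mu_x|G_{xy}|^2\mu_y .
\end{equation}
For a square integrable real function $\chi$ of $V$, let $\chi_x$ be its value at the potential translated by $x$.

\head{Theorem 3} Assume (\ref{noise}). For all $\lambda,\eta>0$,
\begin{equation}\label{var}
\sigma_\eta=\min_\chi\EE\sum_y\Big[c_{0y}(y_1+\chi_y-\chi_0)^2+\eta|G_{0y}|^2\big(2\mu_0(y_1-\chi_0)^2+\eta y_1^2\big)\Big],
\end{equation}
and the minimum is attained at a bounded $\chi$.

\head{Remark} The first term is the usual variational expression for the conductivity of a random network \cite{DFGW}. The noise acts like the fictitious voltage probes of \cite{DP}, but here their strengths $\mu_x$ are determined by the hamiltonian.

\head{Proof} Above each site put an inner node $x$ of weight $\mu_x$ and an outer node $\hat x$ of weight $\eta$. Join nodes $a,b$ above $x,y$ by a conductance $c_{ab}$, equal to $|G_{xy}|^2$ times the product of their weights. Loops are included. By (\ref{ward}), the total conductance at a node is its weight times $\rho_x$.

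Run the associated reversible walk until it first jumps to an outer node. For fixed $\eta$ the $\rho_x$ are bounded below, and the number of steps has a uniform exponential tail. The steps have bounded second moment, because the commutator of $G$ with a coordinate has norm at most $C\eta^{-2}$. By (\ref{ladder}), the walk started above $x$ ends at $\hat y$ with probability $\eta\G_{xy}/\rho_x$.

Put $U(\hat x)=x_1$, and let $U(x)=x_1+\chi_x$ be the expected final value of $U$ for the walk started at $x$. Then $\chi$ is bounded and $U$ is harmonic at the inner nodes. By (\ref{kubo}), $\sigma_\eta$ is the average of $\eta\rho_0$ times the mean square of the total change of $U$ along the walk from $\hat0$. All increments after the first are martingale differences. So this mean square is the mean sum of the squared increments.

Start walks from all outer nodes, with weights $\eta\rho_x$. By reversing paths one sees that the weighted number of visits to an inner node $u$ is $\mu_u\rho_u$. Translation invariance now gives
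\[
\sigma_\eta=\EE\sum_{a\in\{0,\hat0\}}\sum_bc_{ab}\,(U(b)-U(a))^2 .
\]
This is the functional in (\ref{var}). It is convex in $\chi$, and its first variation vanishes because $U$ is harmonic. \eop

\section{Variable-range hopping}\label{S4}

\head{Theorem 4} Let $d\ge2$, let $H_0$ and $E$ satisfy the assumptions of Sect.~\ref{S21}, and let the noise satisfy (\ref{noise}) with $0<\alpha<\infty$. Then, uniformly in $0<\eta\le e^{-1/\lambda}$,
\begin{equation}\label{main}
\lim_{\lambda\to0}\lambda^{\alpha/(\alpha d+1)}\log\sigma_\eta=-\Big(\frac{\beta_c}{n_*}\Big)^{\alpha/(\alpha d+1)} .
\end{equation}

\head{Remark} In particular, for each small $\lambda$ the upper and lower limits of $\sigma_\eta$ as $\eta\to0$ are finite and positive, and both obey (\ref{main0}). We do not need, and do not prove, that they are equal.

\medskip
By (\ref{sc}), we have to show that $R^{-1}\log\sigma_\eta\to-2s_c$. From now on $\lambda$ is small and $\eta\le e^{-1/\lambda}$. Note that $1/\lambda\ge R^2$.

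\subsection{Local estimates}

The deterministic estimates of this subsection use only (\ref{harnack}) about the distant surroundings. They therefore hold whatever the potential is far away.

Suppose that a function $\Psi$ with values in a Hilbert space satisfies
\begin{equation}\label{subsol}
\|((E-H_0)\Psi)_y\|\le C\lambda\|\Psi_y\|+b_y\qquad\text{for all }y .
\end{equation}
Apply (\ref{green}) on $B_\ell(x)$, with $\phi=g_\ell(x,\cdot)$ or with $\phi=\tilde g(x,\cdot)$. By (\ref{reg}) and (\ref{typ}), for fixed $\eps\in(0,1)$,
\begin{align}
\|\Psi_x\|&\le C\lambda J\max_y\|\Psi_y\|+CJ\max_yb_y&&\text{if $x$ is regular},\label{it1}\\
\|\Psi_x\|&\le\tfrac12\max_ye^{-(1-\eps)N(y-x)}\|\Psi_y\|+\lambda^{-1}\max_yb_y&&\text{if $x$ is in a typical block}.\label{it2}
\end{align}
The maxima are over $|y-x|\le\ell+1$, and $\lambda J=\lambda^{3\delta/4}$. The boundary terms have been absorbed using $\ell\gg|\log\lambda|$.

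The identity (\ref{green}) also holds for $z-H_0-\Sigma$. For a finite set $\Lambda$ with $x\in\Lambda$, $y\notin\Lambda$ it gives
\begin{equation}\label{cut}
|G_{xy}|\le\sum_{(u,u')\in\partial\Lambda}\big(|G_{xu}||G_{u'y}|+|G_{xu'}||G_{uy}|\big).
\end{equation}

\head{Lemma 3} Fix $A>0$. Uniformly over sites $x$ for which $B_{\ell^2}(x)$ consists of regular sites,
\[
\min\big(R^{-1}|\omega_x/\lambda|^\alpha,A\big)=\min(|w_x|^\alpha,A)+o(1).
\]

\head{Proof} The function $\Psi_y=G_{yx}$ satisfies (\ref{subsol}) with $b=\delta_x$. Starting from $|G|\le C/\lambda$, a bounded number of iterations of (\ref{it1}) gives $|G_{yx}|\le CJ$ on $B_{\ell+1}(x)$. Then (\ref{green}) gives $|G_{xx}-g_\ell(x,x)|\le C\lambda J^2=CR^d\lambda^{\delta/2}$. Thus $R^{-d}G_{xx}=1/w_x+o(1)$. Finally $R^d\omega_x=R^d/G_{xx}+O(\lambda^\delta)$, and $R^{-1}|\omega_x/\lambda|^\alpha=|R^d\omega_x|^\alpha$ by (\ref{scales}). \eop

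\head{Lemma 4} $\EE|G_{0y}|\le C\lambda^{-1}\exp(-c\sqrt{|y|/R})$ for all $y$.

\head{Proof} This is a multiscale argument \cite{FS}, shortened by the a priori bound on $G$. Let $S_L(x)$ be the supremum of $|G_{xy}|$ over $|y-x|\ge L$ and over all potentials outside $B_L(x)$. It depends only on $V$ in $B_L(x)$, and it decreases with $L$. Use (\ref{cut}) with $\Lambda=B_{2L+1}$. The two factors in each term are bounded by independent variables $S_L$, so
\begin{equation}\label{msa}
\EE S_{4L}\le CL^d(\EE S_L)^2 .
\end{equation}
Suppose that for some $r\in[R/4,R/2]$ all sites with $||u|-r|\le\ell^2$ are regular. Iterating (\ref{it1}) $\ell/2$ times gives $|G_{0u}|\le\lambda^{c\ell}$ for $|u|=r,r+1$, and then (\ref{cut}) gives $S_R(0)\le\lambda^{c\ell/2}$. There are $cR/\ell^2$ independent shells, each regular with probability at least $1/2$. Since $S_R\le C/\lambda$ always, $\EE S_R$ is smaller than any power of $\lambda$. Now (\ref{msa}) yields $\EE S_{4^kR}\le2^{-2^k}$ for all $k\ge0$. \eop

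\head{Lemma 5} Let the block of $a$ be typical for a potential $V'$ which agrees with $V$ on $B_{C_0\ell}(a)$, except possibly at one site $x$. Then for $y,y'\in B_{4\ell}(a)$ the Green function $G$ of the potential $V$ satisfies
\[
|G_{yy'}|+\lambda^{-1}|G_{xy'}|\ge\lambda e^{-N(y-y')} .
\]
If there is no exceptional site, the second term is absent.

\head{Proof} Let $\tilde g$ belong to $V'$ and let $Q=B_{C_0\ell-1}(a)$. Apply (\ref{green}) for the potential $V'$ on $Q$. For $u\in Q$,
\[
G_{uy'}=\tilde g(u,y')+\sum_{v\in Q}\tilde g(u,v)\big(\Sigma_v-i\eta+V_v-V'_v\big)G_{vy'}+r(u),
\]
where $|r(u)|\le C\lambda^{-11/10}\sum_ve^{-N(u-v)}$, the sum running over the endpoints of $\partial Q$. By (\ref{typ}) and the triangle inequality, the kernel $\tilde g(u,v)(\Sigma_v-i\eta)$ maps a function bounded by $e^{-N(\cdot-v_0)}$ to one bounded by $\lambda^{4/5}e^{-N(\cdot-v_0)}$, for any $v_0$. Summing the Neumann series and using (\ref{C0}), we obtain
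\[
|G_{yy'}-\tilde g(y,y')|\le\big(2\lambda^{7/10}+\lambda^{-2}e^{-\ell}\big)e^{-N(y-y')}+C\lambda^{-1/10}|G_{xy'}| .
\]
Compare this with the lower bound in (\ref{typ}). \eop

\subsection{The network on the scale of the hopping length}

\head{Proposition 3} Fix $s,\eps>0$ and $K\ge K_0(s)$. There is a likely event, determined by $V$ in $B_{2KR}$, on which the following holds for all $\eta\le e^{-1/\lambda}$.\\
(a) If $y\in B_{KR}$ and $\rho_y>e^{-sR}$, there is a centre $x$ with $2N(y-x)/R+|w_x|^\alpha<s+\eps$.\\
(b) If two centres in $B_{KR}$ are adjacent in $\Gamma_s$ after rescaling, they are joined in $B_{2KR}$ by a chain of resistors, each of conductance at least $e^{-(2s+\eps)R}$.

\head{Proof} Choose $K_0\ge4$ such that $N(x)\ge s+1$ for $|x|\ge K_0/2$. It suffices to prove the claims for small $\eps$, with $C\eps$ in place of $\eps$, where $C$ does not depend on $\eps$. It is likely that all sites of $B_{7KR/4}$ are regular. By (\ref{cond}) it is also likely that no two of them with $|w|^\alpha\le s+1$ have a distance in $(3\ell,\sqrt R\,]$. We assume both. Then every site of $B_{5KR/3}$ with $|w|^\alpha\le s+1$ has a centre within distance $3\ell$ whose $|w|$ is no larger.

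(a) Let $\Psi_x=(G_{xu}\sqrt{\mu_u+\eta})_u\in\ell^2(\Z^d)$. By (\ref{ward}), $\|\Psi_x\|^2=\rho_x$, and by (\ref{cpa}),
\[
((E-H_0)\Psi)_x=(\Sigma_x-i\eta)\Psi_x+\sqrt{\mu_x+\eta}\;\delta_x .
\]
Lemmas 2 and 3 show that (\ref{subsol}) holds, with
\[
b_x\le\exp\big[-\tfrac12R\min(|w_x|^\alpha,s+1)+C\eps R\big]\qquad\text{on }B_{5KR/3}.
\]
Starting at $y_0=y$, apply (\ref{it2}) in typical blocks and (\ref{it1}) elsewhere. Let $y_{j+1}$ be the site at which the first maximum is attained, and stop when the chain leaves $B_{3KR/2}$. Let $T_j$ be the total $N$-length of those of the first $j$ steps which start in typical blocks. Then
\begin{equation}\label{chain}
\sqrt{\rho_y}\le\lambda^{-1}\sum_j2^{-j}e^{-(1-\eps)T_j}\max_{|x-y_j|\le\ell+1}b_x+\lambda^{-1}e^{-(1-\eps)T_{\rm exit}},
\end{equation}
where the last term is absent if the chain never stops.

We claim that it is likely that all such chains satisfy
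\begin{equation}\label{fpp}
T_j\ge N(y_j-y_0)-\eps R .
\end{equation}
Let $y_0,\dots,y_j$ visit $n$ different blocks, $k$ of them atypical. Whenever the chain enters an atypical block, skip to the step following its last visit to that block. This shows $N(y_j-y_0)\le T_j+C\ell k$. Next, unless the chain has diameter at most $10\ell$, within distance $10\ell$ of each visited block it either visits an atypical block or covers a distance $\ell$ by typical steps. Hence $n\le C(1+k+T_j/\ell)$.

The visited blocks form a connected set, if blocks at distance at most two count as adjacent. At most $C^n$ connected sets of size $n$ contain a given block. By (\ref{peierls}) it is therefore likely, for any fixed $\eps'>0$, that every connected set meeting $B_{KR}$ has $k\le\eps'(n+R/\ell)$. Now (\ref{fpp}) is trivial unless $T_j\le CR$. In that case $k\le C\eps'R/\ell$, and (\ref{fpp}) follows for small $\eps'$.

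Insert (\ref{fpp}) into (\ref{chain}). This gives
\[
\rho_y\le e^{C\eps R}\max\Big(e^{-(s+1)R},\ \max_{x\in B_{5KR/3}}e^{-2N(y-x)-R|w_x|^\alpha}\Big).
\]
Replacing the maximizing site by the nearby centre proves (a).

(b) First fix any two sites $x,x'\in B_{KR}$ with $|x-x'|>\sqrt R$. A {\it route} is a sequence $x=z_0,\dots,z_k=x'$ in $B_{3KR/2}$ of sites in typical blocks, boundedly many in each block, such that
\[
|z_{j+1}-z_j|\le3\ell,\qquad k\le CR/\ell,\qquad\sum_jN(z_{j+1}-z_j)\le N(x-x')+\eps R .
\]
A route exists with probability $1-o(1)$, uniformly in $x,x'$. To see this, mark lattice points along the segment from $x$ to $x'$ at spacing about $\ell/2$, and join their blocks by a shortest nearest-neighbour path of blocks. Consider the clusters of atypical blocks, with diagonal contacts allowed, which meet this path. By (\ref{peierls}) their total size has mean $o(R/\ell)$, and with probability $1-o(1)$ none of them contains or surrounds an endpoint. The exterior boundary of each cluster is connected \cite{Tim} and consists of typical blocks. As in \cite{AP}, lead the path around the clusters along these boundaries, and mark one site in each block of a detour. The added length is $o(R)$ in probability.

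Resonant sites spoil the typicality of their own neighbourhood. We therefore consider the event that a route exists {\it after a suitable change of $V_x$ and $V_{x'}$}. It has probability $1-o(1)$ and does not depend on $V_x,V_{x'}$. By (\ref{cond}), the expected number of pairs with $|w_x|^\alpha,|w_{x'}|^\alpha<s$ for which it fails is $o(1)$. So it is likely to hold for all pairs of centres in (b).

Apply Lemma 5 to each step of such a route. Apart from a bounded number of steps near $x$ or $x'$, we get $|G_{z_jz_{j+1}}|\ge\frac12\lambda e^{-N(z_{j+1}-z_j)}$. If this fails for a step near $x$, then $|G_{xz_j}|$ and $|G_{xz_{j+1}}|$ are both at least $e^{-C\ell}$, and we insert $x$ between $z_j$ and $z_{j+1}$. We do the same near $x'$. Since $k|\log\lambda|=o(R)$, the resulting chain satisfies
\[
\Pi:=\prod_jc\lambda^2|G_{z_jz_{j+1}}|^2\ge e^{-2N(x-x')-3\eps R},
\]
with $c$ as in (\ref{harnack}). Use (\ref{harnack}) along the chain from $x$ to $z_j$ and from $x'$ to $z_{j+1}$. This gives $c_{z_jz_{j+1}}\ge\mu_x\mu_{x'}\Pi$ for every $j$. By Lemmas 2 and 3, $\mu_x\ge\exp(-R|w_x|^\alpha-C\eps R)$, and likewise for $x'$. Now (\ref{graph}) proves (b). \eop

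\subsection{Proof of Theorem 4}

{\it Upper bound.} Let $s>0$ and $s+2\eps<s_c$, with $\eps<1$. Call a site {\it active} if $\rho_x>e^{-sR}$. Keep the lattice bonds which have at least one active endpoint, and let $Z_x$ be the resulting component of $x$.

Call $b\in\Z^d$ {\it insulating} if the event of Proposition 3 holds for the cube $B_{5KR}(KRb)$, and the graph $\Gamma_{s+2\eps}$ of the rescaled centres has no path from $B_{2K}(Kb)$ out of $B_{3K}(Kb)$. The range of dependence in $b$ is bounded independently of $K$. By Propositions 1, 2(a) and 3, the probability is as close to one as we like if first $K$ is large and then $\lambda$ is small.

Along a path in a component, successive active sites are at distance at most two. By Proposition 3(a), their centres are equal or adjacent in $\Gamma_{s+2\eps}$. So if $b$ is insulating, no component leads from $B_{KR}(KRb)$ out of $B_{4KR}(KRb)$. A component of diameter greater than $8KR$ can thus meet $B_{KR}(KRb)$ only if $b$ is not insulating. By Peierls' argument the diameter of $Z_0$, divided by $R$, has an exponential tail. All moments of $|Z_0|$ are therefore bounded by powers of $R$.

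Use in (\ref{var}) the function $\chi$ for which $x_1+\chi_x$ is the mean first coordinate of $Z_x$. Then $|\chi_x|\le|Z_x|$, and sites $y\in Z_0$ do not contribute to the first term. Both endpoints of a pair in $\partial Z_0$ are inactive, and $\mu_x|G_{xu}|^2\le\rho_u$ by (\ref{ward}). So (\ref{cut}) gives
\[
c_{0y}\le C|Z_0|^2e^{-2sR}\qquad\text{for }y\notin Z_0 .
\]
Use this for $|y|\le R^4$. For $|y|>R^4$, and for the terms containing $\eta$, use Lemma 4, $|G|\le C/\lambda$ and the Schwarz inequality. The result is
\[
\sigma_\eta\le R^C\big(e^{-2sR}+e^{-cR^{3/2}}+\eta\big).
\]
Since $s<s_c$ was arbitrary, $\limsup R^{-1}\log\sigma_\eta\le-2s_c$.

\medskip
{\it Lower bound.} We use disjoint crossings, as in \cite{CC,FSS}. Let $s_c<s<s'$ and $\eps>0$. Call $b\in\Z^d$ {\it conducting} if it is open for the rescaled centres, and the event of Proposition 3, with $s'$ in place of $s$, holds for the cube $B_{3KR}(KRb)$. Again the range of dependence is bounded independently of $K$. By Propositions 1, 2(b) and 3, the probability can be made as close to one as we like. The conducting sites then dominate Bernoulli site percolation with a density close to one \cite{LSS}. Consequently, with probability tending to one as $L\to\infty$, the cube $\{0,\dots,L\}^d$ is crossed in the first direction by $cL^{d-1}$ disjoint conducting paths. (Apply Theorem 11.1 of \cite{Kes} in parallel planes.)

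Let $\chi$ be the bounded minimizer in (\ref{var}), and $U(x)=x_1+\chi_x$. For each conducting $b$ choose a centre $x_b$ in one of its giants. For neighbouring conducting sites $b,b'$, Proposition 3(b) joins $x_b$ to $x_{b'}$ by a chain in $B_{6KR}(KRb)$, which we may take self-avoiding. By the Schwarz inequality,
\begin{equation}\label{last}
(U(x_b)-U(x_{b'}))^2\le R^Ce^{(2s'+\eps)R}\sum_{x\in B_{6KR}(KRb)}\sum_yc_{xy}(U(x)-U(y))^2 .
\end{equation}
By (\ref{var}), the double sum has expectation at most $R^C\sigma_\eta$.

For large $L$, the function $U$ increases by at least $L$ along each crossing. The crossings have at most $(L+1)^d$ steps altogether. So the left side of (\ref{last}), summed over all their steps, is at least $cL^d$. Take expectations and let $L\to\infty$ at fixed $\lambda$ and $\eta$. We obtain
\[
\sigma_\eta\ge R^{-C}e^{-(2s'+\eps)R}.
\]
Let $s'\downarrow s_c$ and $\eps\downarrow0$. Then $\liminf R^{-1}\log\sigma_\eta\ge-2s_c$. \eop

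\section{Discussion of specific distributions}\label{S5}

\subsubsection{Exponential tails: Mott's law}

Let $p(t)=1/(4\cosh^2(t/2))$. The density of $\lambda f_x$ is then minus the derivative of the Fermi function at temperature $\lambda$. Here $\alpha=1$, and Theorem 4 is (\ref{mott}) with $T=\lambda$ and $T_0=\beta_c/n_*$. The exponent is $1/3$ in two dimensions and $1/4$ in three. Replacing $N$ by $N/\xi$ divides $\beta_c$ by $\xi^d$, so $T_0$ has the form ${\rm const}/(n_*\xi^d)$ predicted in \cite{Mott,AHL}. The energy cost $|w|+|w'|$ in (\ref{graph}) agrees within a factor of two with the cost $\frac12(|w|+|w'|+|w-w'|)$ of phonon-assisted hopping.

\subsubsection{Gaussian tails}

For $p(t)=\pi^{-1/2}e^{-t^2}$, which is the $q$-noise of \cite{NS} at $q=1$, the exponent is $2/(2d+1)$. Two noises of equal small variance can thus give conductivities whose logarithms differ by a power of $\lambda$.

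\subsubsection{Semi-circle and Cauchy noise}

Neither satisfies (\ref{noise}). For Cauchy noise $\Sigma_x=-i\lambda$ at every site, so the mechanism behind (\ref{main}) is absent. Wegner's semi-circular noise corresponds formally to $\alpha=\infty$, which suggests the exponent $1/d$. Our proof does not cover this case, because it uses $\lambda R^d\to0$.

\section{Summary}\label{S6}

Free noise of any strength, with a density satisfying (\ref{noise}), makes the spectrum of an Anderson insulator absolutely continuous. The resulting model is solved by a site-dependent coherent potential, and its Kubo conductivity is exactly that of a resistor network.

For $d\ge2$, at energies inside the spectrum where (\ref{loc}) holds, we have determined the logarithm of this conductivity asymptotically as the noise tends to zero. The ingredients of the phenomenological theory of hopping conduction appear as consequences of the hamiltonian: a localization length, a Poisson process of resonant states, and conductances which are exponential in distance and detuning. Their percolation threshold gives the constant in the hopping law.

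Bounded noise and the case $d=1$ are not treated here. The most interesting extension would be to dynamical free noise in a thermal state, where the width $\lambda$ would be replaced by a true temperature.

\end{document}
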